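\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\cF}{\mathcal F}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\hgt}{\operatorname{ht}}

\title{The Value of Rotation in Randomized Assortments\\with Balanced Market Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller with limited display space can commit to a catalog that fits in one display, or can rotate a larger catalog across customers. Rotation earns nothing extra when space is the only constraint. It can help under balanced market share (BMS), where each product that sells at all must sell at least $\alpha$ times as much as the best seller. We ask how much it can help under the multinomial-logit model, and obtain three exact answers. First, for any downward-closed family of displays, the ratio of the two optimal revenues is at most a fractional covering constant of the family, and for $\alpha=1$ this constant is the exact worst case. Second, if a display holds at most $K$ products, the worst-case ratio is $2-1/K$ for every $\alpha\in(0,1]$. We refine this bound in terms of the spread of the attractiveness weights and the no-purchase probability. Third, under $d$ capacity constraints the worst-case ratio is exactly $1+dT_\infty$ for every $\alpha\in(0,1]$, where $T_\infty=1+\frac12+\frac16+\frac1{42}+\cdots=1.69103\ldots$ is the harmonic constant of bin packing. The main tool is a randomized packing that attains the harmonic constant with an additive loss of only one bin. The cardinality and capacity ratios do not improve if the restricted seller may also rotate any fixed number of products.
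\end{abstract}

\section{Introduction}\label{sec:intro}

In assortment optimization, a seller decides which products each customer will see. We work with products $N=[n]$ under the multinomial-logit (MNL) model. Each product has a revenue $r_i>0$ and an attractiveness $v_i>0$, and a customer who sees $S\subseteq N$ buys $i\in S$ with probability $v_i/(1+\sum_{j\in S}v_j)$. A policy $q$ draws the assortment at random. It determines a purchase probability $x_i$ for each product, a no-purchase probability $x_0$, and an expected revenue $R(q)=\sum_ir_ix_i$. To keep sales from concentrating, El Housni, Feng, and Topaloglu~\cite{EFT} require \emph{balanced market share}: for a given $\alpha\in(0,1]$,
\[
 x_i=0\quad\text{or}\quad x_i\ge\alpha\max_{j\in N}x_j\qquad(i\in N).\tag{BMS}
\]

Suppose that only the assortments in a family $\cF$ fit in the display. Throughout, $\cF$ is closed under taking subsets and contains every singleton. The limit can be imposed in two ways. In~\cite{EFT}, the whole \emph{active catalog} $A(q)=\bigcup_{S:q_S>0}S$ must belong to $\cF$, and the seller randomizes over its subsets. We call this a \emph{fixed-catalog} policy and write $\CAT$ for the best revenue of such a policy under BMS. Deng, Li, and Liu~\cite{DLL} ask only that each realized assortment belong to $\cF$, so that a large catalog can rotate through a small display. We write $\OPT$ for the best revenue in their model.

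For the cardinality family $\cF=\{S:|S|\le K\}$, the first model is solvable in polynomial time~\cite{EFT}, whereas the second is NP-hard and has an FPTAS~\cite{DLL}. A rotating seller must also carry more products. It is therefore natural to ask what she receives in return: \emph{how large can $\OPT/\CAT$ be?} We call the supremum of this ratio over a class of instances the \emph{value of rotation} of the class.

Without BMS the ratio is one, because a single assortment is optimal. With BMS, take $K=2$, $\alpha=1$, $r=(7,5,5)$, and $v=(1,2,2)$. The best fixed catalog earns $4$. Showing $\{1,2\}$ and $\{1,3\}$ equally often sells each product with probability $1/4$ and earns $17/4$. Balance forces an attractive product to be hidden part of the time. A fixed catalog then leaves its slot empty, and rotation gives the slot to another product.

Our first theorem removes revenues and customer choice from the question. Let $P(\cF)$ be the convex hull of the incidence vectors of $\cF$. For $z\in\mathbb R^N_+$, call $\hgt_z(B)=\max_{i\in B}z_i$ the \emph{height} of $B$, with $\hgt_z(\emptyset)=0$, and put
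\begin{equation}\label{eq:cover}
 \chi(z)=\min\Bigl\{\sum_{B\in\cF}\mu_B\hgt_z(B):\ \mu\ge0,\ \sum_{B\ni i}\mu_B\ge1\ \ (i\in N)\Bigr\},
 \qquad
 \Gamma(\cF)=\sup_{z\in P(\cF)}\chi(z).
\end{equation}
A policy is \emph{feasible} if it is supported on $\cF$ and satisfies BMS.

\begin{theorem}[Covering formula]\label{thm:cover}
For every $\cF$ and $\alpha\in(0,1]$, each feasible policy $q$ satisfies
\[
 R(q)\le\bigl(1+(\Gamma(\cF)-1)\,x_0(q)\bigr)\CAT\le\Gamma(\cF)\,\CAT.
\]
For $\alpha=1$, the supremum of $\OPT/\CAT$ over all positive $r$ and $v$ equals $\Gamma(\cF)$.
\end{theorem}

In the cardinality model of~\cite{DLL}, rotation never doubles revenue. The next theorem also shows when the gain can be substantial.

\begin{theorem}[Cardinality]\label{thm:card}
Let $\cF=\{S:|S|\le K\}$, $\kappa=\max_iv_i/\min_iv_i$, and $\lambda=\min\{1,1/(\alpha\kappa)\}$. Each feasible policy $q$ satisfies
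\begin{equation}\label{eq:card}
 R(q)\le\Bigl(1+\Bigl(1-\frac1K\Bigr)(1-\lambda)\,x_0(q)\Bigr)\CAT.
\end{equation}
If $K\ge2$, $\alpha\kappa\ge1$, and $(K-1)\alpha\kappa$ is an integer, then for each prescribed $x_0\in(0,1)$ some instance and policy with these parameters attain equality. For every $K\ge1$ and $\alpha\in(0,1]$, the value of rotation over all $n$, $r$, and $v$ is $2-1/K$.
\end{theorem}

Our main result concerns products that take up different amounts of space. A family is given by \emph{$d$ capacity constraints} if there are sizes $s_{ij}\in[0,1]$ such that
\[
 \cF=\Bigl\{S:\sum_{i\in S}s_{ij}\le1\text{ for }j=1,\ldots,d\Bigr\}.
\]
Define $t_1=1$ and $t_{\ell+1}=t_\ell(t_\ell+1)$, so that the sequence begins $1,2,6,42,1806$, and let $T_\infty=\sum_{\ell\ge1}1/t_\ell=1.69103\ldots$.

\begin{theorem}[Capacity]\label{thm:cap}
For every $d\ge1$ and $\alpha\in(0,1]$, the value of rotation over all instances with $d$ capacity constraints is exactly $1+dT_\infty$. In particular, it is $2.69103\ldots$ for one capacity constraint.
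\end{theorem}

Theorem~\ref{thm:cover} rests on a rescaling. In the sales coordinates of~\cite{DLL}, a rotating policy is a point $z\in P(\cF)$. If we keep only the products of some $B\in\cF$, their coordinates can be divided by $\hgt_z(B)$ without disturbing balance, and the result is a fixed-catalog policy. The inequalities obtained in this way are the dual constraints of~\eqref{eq:cover}. For Theorem~\ref{thm:card}, we add them over cyclic windows of $K$ products.

The lower bounds place groups of products at widely separated levels of attractiveness. Under BMS, a small catalog earns significant revenue from only one level. A rotating seller earns from all levels at once, because she can spread the sales of an attractive group over many products. For this reason no bounded amount of rotation improves the worst case (Corollary~\ref{cor:bounded}).

The upper bound in Theorem~\ref{thm:cap} takes the most work. The usual route to $T_\infty$ packs many size classes separately and wastes up to one bin in each. Here a wasted bin can cost as much as the whole fixed-catalog revenue, and we can afford only one. We therefore pack all sizes together, except for at most one randomly chosen class. A random phase leaves enough room in the last bin of the joint packing to start that class at a uniformly random offset. Infinitely many classes need to be separated with positive probability, but these probabilities sum to only $5/6$.

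Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the sales coordinates. Section~\ref{sec:cover} proves the covering formula. Section~\ref{sec:count} treats a cardinality limit and then limits on several product categories. Section~\ref{sec:cap} treats capacities, and Section~\ref{sec:conclusion} closes with an open question. One elementary inequality is verified in the appendix.

\section{Related work}\label{sec:related}

BMS is due to El Housni, Feng, and Topaloglu~\cite{EFT}, who reduce the fixed-catalog problem to ordinary constrained MNL optimization. They also show that, without a display limit, randomized policies can beat deterministic ones by a factor of order $\min\{n,1/(1-\alpha)\}$. Our comparison is different: both of our sellers randomize, and our worst-case constants do not depend on $\alpha$. Deng, Li, and Liu~\cite{DLL} give a compact formulation, an NP-completeness proof, and an FPTAS for the per-display cardinality model. They note that their constraint is weaker than the catalog constraint. To our knowledge, the resulting revenue gap has not been studied. We use their change of variables, and our tight instances contain an anchor product like the one in their reduction. Other fairness requirements for randomized assortments appear in~\cite{CGS,LSW,ZRT}.

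Partitioning items into feasible sets, each charged its largest value, is known as max-coloring; see~\cite{BKLM} for sets of bounded cardinality. Program~\eqref{eq:cover} is the fractional version. Under one capacity constraint, such a partition is a shelf packing of rectangles. Coffman, Garey, Johnson, and Tarjan~\cite{CGJT} construct shelves of total height at most $1.7H+h_{\max}$, where $H$ is the optimal strip height and $h_{\max}$ is the largest rectangle height. The constant $T_\infty$ and its extremal sizes go back to Baker and Coffman~\cite{BC} and Lee and Lee~\cite{LL}. Csirik and Woeginger~\cite{CW} and Caprara~\cite{Caprara} show that it is the asymptotic loss from using shelves. An asymptotic bound does not determine the value of rotation, since $H$ and $h_{\max}$ both equal one in our extremal instances. Proposition~\ref{prop:pack} yields the bound $T_\infty H+h_{\max}$.

Several ingredients of that proposition are borrowed. The size classes are those of~\cite{LL}. The weight function $g$ below, and the idea of repacking a buffer to close a bin of weight at least one, come from Galambos and Woeginger~\cite{GW}, whose algorithm keeps three bins open. Our auxiliary weight $\omega$ is modeled on the First Fit weights of~\cite{GGJY}. What we add is the random phase and the separation of one random class, which together reduce the additive loss to one bin. All results that we use are proved below, apart from standard facts about linear programming.

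\section{Model and sales coordinates}\label{sec:model}

For a vector $a$ and a set $S$, write $a(S)=\sum_{i\in S}a_i$. A distribution $q$ on $\cF$ has
\[
 x_i=\sum_{S\ni i}\frac{q_Sv_i}{1+v(S)}\quad(i\in N),\qquad x_0=\sum_S\frac{q_S}{1+v(S)}.
\]
The number $\OPT$ is the maximum of $R(q)$ over feasible policies, and $\CAT$ is the maximum over feasible policies with $A(q)\in\cF$. Both sets of policies are compact, and $0<\CAT\le\OPT$.

Call $w\in\mathbb R_+^N$ \emph{balanced} if each positive coordinate is at least $\alpha\max_jw_j$. A balanced vector stays balanced when it is multiplied by a positive number or some coordinates are set to zero. Put
\[
 F(w)=\frac{\sum_ir_iw_i}{1+w(N)}.
\]
The next lemma is the denominator tilt of~\cite{DLL}. It is stated there for cardinality, and the argument is the same for any family.

\begin{lemma}[Sales coordinates]\label{lem:sales}
The vectors $w=(x_i/x_0)_{i\in N}$ of feasible policies are exactly the balanced vectors with $z:=(w_i/v_i)_{i\in N}\in P(\cF)$. Moreover, $A(q)=\supp(w)$, $x_0=1/(1+w(N))$, and $R(q)=F(w)$.
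\end{lemma}

\begin{proof}
Given $q$, the numbers $p_S=q_S/(x_0(1+v(S)))$ form a distribution on $\cF$ with marginals $z$. Conversely, if $p$ is a distribution on $\cF$ with marginals $z$, then $q_S=p_S(1+v(S))/(1+w(N))$ is a distribution with $x_0=1/(1+w(N))$ and $x_i=w_ix_0$. BMS holds exactly when $w$ is balanced. The remaining formulas follow from $x_0+\sum_ix_i=1$.
\end{proof}

Since $\cF$ is downward closed, fixed-catalog policies correspond to the balanced vectors with $w\le v$ and $\supp(w)\in\cF$. We will repeatedly use the identity
\begin{equation}\label{eq:lin}
 F(w)=\rho+\frac{\sum_i(r_i-\rho)w_i-\rho}{1+w(N)}\qquad(\rho\in\mathbb R).
\end{equation}

\section{An exact covering formula}\label{sec:cover}

All of our upper bounds start from the following inequalities.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $y$ be a balanced vector and $\rho=\CAT$. Put $u_i=y_i/v_i$ and $a_i=\max\{r_i-\rho,0\}\,y_i/\rho$. Then $a(B)\le\hgt_u(B)$ for every $B\in\cF$.
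\end{lemma}

\begin{proof}
Removing products with $a_i=0$ from $B$ preserves $a(B)$ and does not raise the height. We may thus assume that $B\ne\emptyset$ and $a_i>0$ on $B$. Let $w_i=y_i/\hgt_u(B)$ on $B$ and $w_i=0$ elsewhere. This vector is balanced, satisfies $w\le v$, and has support $B$, so $F(w)\le\rho$. By~\eqref{eq:lin}, $\sum_i(r_i-\rho)w_i\le\rho$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Linear programming duality gives
\begin{equation}\label{eq:dual}
 \chi(z)=\max\{a(N):\ a\ge0,\ a(B)\le\hgt_z(B)\ \ (B\in\cF)\}.
\end{equation}
Taking $z$ to be a unit vector shows that $\Gamma(\cF)\ge1$. Let $q$ be feasible, with coordinates $w$ and $z$, and let $\rho=\CAT$. Lemma~\ref{lem:rescale} with $y=w$ produces a feasible point of~\eqref{eq:dual}. Hence $\sum_i(r_i-\rho)w_i\le\rho\chi(z)\le\rho\Gamma(\cF)$, and~\eqref{eq:lin} gives the upper bound.

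Now let $\alpha=1$. Fix $z\in P(\cF)$, an optimal $a$ in~\eqref{eq:dual}, and $V>0$. The singleton constraints give $a_i=0$ whenever $z_i=0$. Set $r_i=1+a_i/V$ for all $i$, set $v_i=V/z_i$ if $z_i>0$, and set $v_i=1$ otherwise.

A fixed-catalog vector $w$ takes one common value $\tau$ on its support $B\in\cF$. The bounds $w\le v$ imply $\tau\hgt_z(B)\le V$. Therefore $\sum_i(r_i-1)w_i=\tau a(B)/V\le1$, and $\CAT\le1$ by~\eqref{eq:lin}. On the other hand, the vector equal to $V$ on $\supp(z)$ and zero elsewhere comes from a feasible policy by Lemma~\ref{lem:sales}. Its revenue is
\[
 1+\frac{\chi(z)-1}{1+V|\supp(z)|},
\]
which tends to $\chi(z)$ as $V\to0$. Taking the supremum over $z$ completes the proof.
\end{proof}

\section{Rotation under cardinality limits}\label{sec:count}

We first prove the sharp bound for a single limit. We then give a general lower-bound construction and apply it to limits on several categories.

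\subsection{One limit allows a factor of less than two}

\begin{lemma}[Cyclic windows]\label{lem:windows}
Let $T$ be a set with $|T|\ge K$, let $u\in[\lambda,1]^T$, and suppose $a(B)\le\hgt_u(B)$ for all $K$-element subsets $B\subseteq T$. Then
\[
 a(T)\le\frac{u(T)}K+\Bigl(1-\frac1K\Bigr)(1-\lambda).
\]
\end{lemma}

\begin{proof}
Number $T$ as $1,\ldots,m$ with $u_1\ge\cdots\ge u_m$. For each $j$, take the window of $K$ cyclically consecutive elements starting at $j$. Every element lies in $K$ of these $m$ windows. The $K$ windows containing element $1$ have height $u_1$. The others start at $j=2,\ldots,m-K+1$ and have height $u_j$. Summing over all windows,
\[
 Ka(T)\le Ku_1+\sum_{j=2}^{m-K+1}u_j
 =u(T)+\sum_{j=m-K+2}^m(u_1-u_j)
 \le u(T)+(K-1)(1-\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
Write $\beta=(1-1/K)(1-\lambda)$ and $\rho=\CAT$. Let $w$ be the vector of a feasible policy; we may assume $w\ne0$. Put $A=\supp(w)$ and $\tau=\min_{i\in A}v_i$. Some positive coordinate of $w$ is at most $\tau$, so balance gives
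\[
 w_i\le y_i:=\min\{v_i,\tau/\alpha\}\qquad(i\in A).
\]
Set $y_i=0$ outside $A$. The positive coordinates of $y$ lie in $[\tau,\tau/\alpha]$, so $y$ is balanced. Define $u$ and $a$ from $y$ as in Lemma~\ref{lem:rescale}, and note that $u_i\in[\lambda,1]$ on $A$. The vector $\theta=(w_i/y_i)_{i\in A}$ lies in
\[
 \Theta=\Bigl\{\theta\in[0,1]^A:\sum_iu_i\theta_i\le K\Bigr\},
\]
and $\sum_i(r_i-\rho)w_i\le\rho\sum_ia_i\theta_i$. By~\eqref{eq:lin}, it suffices to prove $\sum_ia_i\theta_i\le1+\beta$ at every vertex of $\Theta$.

Suppose first that the vertex is the incidence vector of a set $T$. If $|T|\le K$, Lemma~\ref{lem:rescale} gives $a(T)\le1$. Otherwise Lemma~\ref{lem:windows} and $u(T)\le K$ give $a(T)\le1+\beta$.

Any other vertex has exactly one fractional coordinate $f$ and satisfies $\sum_iu_i\theta_i=K$. Let $T=\{i:\theta_i=1\}$. Then $|T|\ge u(T)>K-1$, so Lemma~\ref{lem:windows} applies to both $T$ and $T\cup\{f\}$. Combining the two inequalities with coefficients $1-\theta_f$ and $\theta_f$ gives $\sum_ia_i\theta_i\le\frac1K\sum_iu_i\theta_i+\beta=1+\beta$. This proves~\eqref{eq:card}.

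For equality, let $m=(K-1)\alpha\kappa=(K-1)/\lambda$ and $V>0$. Take an anchor $\star$ and products $1,\ldots,m$, with
\[
 v_\star=V,\quad r_\star=1+\frac{1-(K-1)\lambda/K}{V},\qquad
 v_i=\kappa V,\quad r_i=1+\frac1{K\kappa V}.
\]
Consider $\sum_i(r_i-1)w_i$ for a fixed-catalog vector. If the anchor is inactive, each of at most $K$ products contributes at most $1/K$. If it is active, it contributes at most $1-(K-1)\lambda/K$, and each of at most $K-1$ other products has $w_i\le V/\alpha$ and contributes at most $\lambda/K$. In both cases the sum is at most one, so $\CAT\le1$.

The vector with $w_\star=V$ and $w_i=V/\alpha$ is balanced. Its ratios $w/v$ are $1,\lambda,\ldots,\lambda$ and sum to $K$, so they lie in $P(\cF)=\{z\in[0,1]^N:z(N)\le K\}$. For this vector the sum above is $1+\beta$. Its revenue is therefore $1+\beta x_0\ge(1+\beta x_0)\CAT$, and equality holds in~\eqref{eq:card}. As $V$ varies, $x_0=1/(1+V(1+m/\alpha))$ takes every value in $(0,1)$.

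Letting $\alpha\kappa\to\infty$ through the integers and $x_0\to1$ gives the value $2-1/K$ for $K\ge2$. For $K=1$, inequality~\eqref{eq:card} gives $\OPT=\CAT$.
\end{proof}

\subsection{Separated scales and category limits}

The tight instance above has two levels of attractiveness. Other families allow more.

\begin{lemma}[Separated scales]\label{lem:scales}
Fix $\alpha\in(0,1]$ and positive integers $f_h\le k_h$ for $h=0,\ldots,H$, with $f_0=k_0=1$. Put $\gamma=\sum_{h=0}^Hf_h/k_h$. For each integer $m\ge2$, let $N$ consist of disjoint groups $N_h$ of size $f_hm^h$, and let $\cF$ be a family such that
\begin{enumerate}
\item[(i)] every set with exactly $f_h$ products from each $N_h$ belongs to $\cF$, and
\item[(ii)] $|S\cap N_h|\le k_h$ for all $S\in\cF$ and all $h$.
\end{enumerate}
Then there are $r$ and $v$ for which $\OPT\ge\gamma/(1+1/m)$ and, for every $M$, each feasible policy with at most $M$ active products earns at most $1+M/(\alpha m)$. In particular, $\liminf_{m\to\infty}\OPT/\CAT\ge\gamma$.
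\end{lemma}

\begin{proof}
Let $V=1/(m|N|)$. For $i\in N_h$, set $v_i=Vm^h$ and $r_i=1+1/(k_hv_i)$. Every $w$, with $z_i=w_i/v_i$, then satisfies
\begin{equation}\label{eq:levels}
 \sum_i(r_i-1)w_i=\sum_{h=0}^H\frac{z(N_h)}{k_h}.
\end{equation}
Choosing $f_h$ products uniformly from each group gives marginals $z_i=m^{-h}$ on $N_h$, and $z\in P(\cF)$ by (i). The corresponding vector has $w_i=V$ for all $i$, so it is balanced and $w(N)=1/m$. By~\eqref{eq:lin} and~\eqref{eq:levels}, it earns $1+(\gamma-1)/(1+1/m)\ge\gamma/(1+1/m)$.

Now take a feasible policy with between one and $M$ active products, and let $h$ be the least index of a group containing one. Balance gives $w_i\le Vm^h/\alpha$ for all $i$. Hence $z_i\le1/(\alpha m)$ in all later groups, while $z(N_h)\le k_h$ by (ii). The sum~\eqref{eq:levels} is thus at most $1+M/(\alpha m)$, and by~\eqref{eq:lin} so is the revenue. Finally, a fixed catalog has at most $\sum_hk_h$ products, a number independent of $m$.
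\end{proof}

\begin{proposition}[Category limits]\label{prop:categories}
Fix $\alpha\in(0,1]$ and integers $K_1\ge\cdots\ge K_d\ge1$. Consider all instances in which $N$ is the union of categories $C_1,\ldots,C_d$, possibly overlapping, and $\cF=\{S:|S\cap C_j|\le K_j\text{ for all }j\}$. Their value of rotation is $d+1-1/K_1$, and disjoint categories suffice to approach it.
\end{proposition}

\begin{proof}
Let $z\in P(\cF)$, number the products so that $z_1\ge\cdots\ge z_n$, and put $z_{n+1}=0$. Give product $i$ the weight $c_i=\max\{1/K_j:i\in C_j\}\ge1/K_1$. Cut the list into consecutive blocks, starting a new block whenever the next product would violate a limit. Every block but the last contains $K_j$ products of some $C_j$, so it has weight at least one. The number $b_i$ of blocks meeting $[i]$ therefore satisfies $b_i\le1+c([i-1])\le1-1/K_1+c([i])$. The blocks form a cover, and so
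\[
 \chi(z)\le\sum_ib_i(z_i-z_{i+1})
 \le\Bigl(1-\frac1{K_1}\Bigr)z_1+\sum_ic_iz_i
 \le1-\frac1{K_1}+\sum_{j=1}^d\frac{z(C_j)}{K_j}
 \le d+1-\frac1{K_1}.
\]
Theorem~\ref{thm:cover} gives the upper bound.

For the lower bound, use Lemma~\ref{lem:scales} with $C_1=N_0\cup N_1$ and $(f_1,k_1)=(K_1-1,K_1)$, and with $C_j=N_j$ and $f_j=k_j=K_j$ for $j\ge2$. If $K_1=1$, omit $N_1$ and renumber the groups. In either case $\gamma=d+1-1/K_1$.
\end{proof}

If no display has more than $K$ products, covering by singletons shows that $\Gamma(\cF)\le K$. By Proposition~\ref{prop:categories}, $K$ disjoint categories with limit one approach this bound. The value of rotation is thus $K$ for matroids of rank $K$, against $2-1/K$ for uniform ones.

\section{Capacities and the harmonic constant}\label{sec:cap}

We begin with a single resource. Items $1,\ldots,n$ have sizes $s_i\in[0,1]$ and heights $z_1\ge\cdots\ge z_n\ge0$. A set \emph{fits} if its total size is at most one. An item belongs to \emph{class} $k\ge1$ if $1/(k+1)<s_i\le1/k$; items of size zero have no class. Since $1/(t_\ell+1)=1/t_\ell-1/t_{\ell+1}$, we have
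\begin{equation}\label{eq:telescope}
 \sum_{\ell=a}^{b}\frac1{t_\ell+1}=\frac1{t_a}-\frac1{t_{b+1}}.
\end{equation}

\subsection{Two weight functions}

The first weight measures how much can fit in one display. Following~\cite{GW}, put $g(0)=0$ and, for $\ell\ge1$,
\[
 g(s)=\begin{cases}
 s+1/t_{\ell+1},&1/(t_\ell+1)<s\le1/t_\ell,\\[2pt]
 s+s/(t_\ell+1),&1/t_{\ell+1}<s\le1/(t_\ell+1).
 \end{cases}
\]
The following bound is known, and we include its short proof.

\begin{lemma}[Harmonic bound]\label{lem:harmonic}
If $S$ fits, then $\sum_{i\in S}g(s_i)\le T_\infty$.
\end{lemma}

\begin{proof}
Let $e(s)=g(s)-s$. The definition gives $e(s)\le s/t_\ell$ for all $s\le1/t_\ell$. Since $t_{\ell+1}\ge t_\ell+1$, it follows that $e(s)\le s/(t_\ell+1)$ for all $s\le1/(t_\ell+1)$.

We prove by induction on $|S|$, simultaneously for all $\ell$, that $s(S)\le1/t_\ell$ implies $\sum_{i\in S}e(s_i)\le\sum_{j>\ell}1/t_j$. If no item is larger than $1/(t_\ell+1)$, the sum is at most $s(S)/(t_\ell+1)\le1/t_{\ell+1}$. Otherwise one item has $e(s_i)=1/t_{\ell+1}$, the rest have total size below $1/t_{\ell+1}$, and the induction hypothesis applies to them. The case $\ell=1$ proves the lemma.
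\end{proof}

The second weight guides the packing. Define
\[
 \omega(s)=\begin{cases}
 s/(1-s),&0\le s\le1/4,\\
 2s-1/6,&1/4<s\le1/3,\\
 s+1/6,&1/3<s\le1/2,\\
 1,&1/2<s\le1,
 \end{cases}
\]
and write $\omega_i=\omega(s_i)$ and $\omega(X)=\sum_{i\in X}\omega_i$. We have $s\le\omega(s)\le1$. The second piece is a chord of the convex function $s/(1-s)$, so $\omega(s)\ge s/(1-s)$ on $[0,1/3]$.

\begin{lemma}[Heavy subsets]\label{lem:heavy}
A set that does not fit has a subset $Y$ that fits and satisfies $\omega(Y)\ge1$.
\end{lemma}

\begin{proof}
One item of class $1$, or two items of class $2$, form such a subset. Assume that neither is available. Sort the set by nonincreasing size, let $Y$ be the longest prefix that fits, and let $\sigma$ be the size of the next item. Any two items fit, so $|Y|\ge2$ and $\sigma\le1/3$. Also $s(Y)>1-\sigma$, and every item of $Y$ has size at least $\sigma$.

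Items of $Y$ outside class $2$ satisfy $\omega_i\ge s_i/(1-s_i)\ge s_i/(1-\sigma)$. If $\sigma\le1/4$, an item of class $2$ also satisfies $\omega_i=s_i+1/6\ge4s_i/3\ge s_i/(1-\sigma)$. Hence $\omega(Y)\ge s(Y)/(1-\sigma)>1$, unless $\sigma>1/4$ and $Y$ contains an item of class $2$. In that remaining case, the item of class $2$ has $\omega_i-s_i=1/6$, and another item of $Y$ has size in $[\sigma,1/3]$ and so has $\omega_i-s_i\ge\sigma-1/6$. Thus $\omega(Y)\ge s(Y)+\sigma>1$.
\end{proof}

The weight $\omega$ alone cannot give the exact constant: sizes just above $1/2$, just above $1/3$, and just below $1/6$ can fit together and weigh about $1.7$. An item of class $k$ costs only $1/k$, however, when its class is packed separately, and it is enough to do this occasionally. Let
\[
 \pi_k=\begin{cases}
 1/k,&k=t_\ell+1\text{ with }\ell\ge2\quad(k=3,7,43,\ldots),\\
 2/(k+1),&k=t_\ell\text{ with }\ell\ge3\quad(k=6,42,1806,\ldots),\\
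 0,&\text{for all other }k\ge1.
 \end{cases}
\]
By~\eqref{eq:telescope}, $\sum_k\pi_k=1/t_2+2/t_3=5/6$.

\begin{lemma}[Mixing inequality]\label{lem:mix}
If $1/(k+1)<s\le1/k$, then $(1-\pi_k)\,\omega(s)+\pi_k/k\le g(s)$.
\end{lemma}

This is a comparison at the endpoints of each class, carried out in Appendix~\ref{app:mix}.

\subsection{A random partition and the exact constant}

Algorithm~\ref{alg:pack} sets aside at most one class and sweeps through the other items from lowest to highest. It keeps the unpacked items in a buffer $Q$ and closes a set each time a random phase wraps around. Here $\operatorname{frac}(x)=x-\lfloor x\rfloor$.

\begin{algorithm}[H]
\small
\caption{Random partition into sets that fit}
\label{alg:pack}
\begin{algorithmic}[1]
\Require Sizes $s_i\in[0,1]$ and heights $z_1\ge\cdots\ge z_n\ge0$
\State Draw $J$ with $\Pr(J=k)=\pi_k$ for $k\ge1$ and $\Pr(J=0)=1/6$.
\State Independently draw $U$ uniformly from $(0,1)$.
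\State Let $D$ be the set of items of class $J$, with $D=\emptyset$ if $J=0$. Set $X=[n]\setminus D$ and $Q=\emptyset$.
\For{$i\in X$ in decreasing order of index}
  \State Add $i$ to $Q$, and let $\varphi_i=\operatorname{frac}\bigl(U-\sum_{j\in X,\,j<i}\omega_j\bigr)$.
  \If{$\varphi_i<\omega_i$}
    \State Let $Y=Q$ if $Q$ fits; otherwise take $Y\subseteq Q$ from Lemma~\ref{lem:heavy}.
    \State Output $Y$ and remove it from $Q$.\label{line:sweep}
  \EndIf
\EndFor
\State Output $Q$ together with the $\lfloor J(1-U)\rfloor$ items of $D$ of smallest index (all of $D$ if it has fewer).\label{line:top}
\State Output the rest of $D$, in increasing order of index, in consecutive groups of $J$; the last may be smaller.\label{line:groups}
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Harmonic packing with one extra bin]\label{prop:pack}
The sets output by Algorithm~\ref{alg:pack} fit and partition the items. Their expected total height is at most
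\[
 z_1+\sum_{i=1}^ng(s_i)z_i.
\]
\end{proposition}

\begin{proof}
We first show that $\omega(Q)\le\varphi_i$ at the end of iteration $i$. At the start of that iteration,
\[
 \omega(Q)\le\operatorname{frac}(\varphi_i-\omega_i).
\]
Indeed, in the first iteration $Q$ is empty, and later the right side is the phase of the preceding iteration, so induction applies. If $\varphi_i\ge\omega_i$, the right side equals $\varphi_i-\omega_i$, and adding $i$ leaves $\omega(Q)\le\varphi_i$. If $\varphi_i<\omega_i$, it equals $\varphi_i-\omega_i+1$, and adding $i$ leaves $\omega(Q)\le\varphi_i+1$. The algorithm then either empties $Q$ or removes weight at least one. This proves the invariant.

The last iteration has phase $U$. Hence $s(Q)\le\omega(Q)\le U$ after the loop, and this also holds if $X$ is empty. The items of $D$ added in line~\ref{line:top} have total size at most $1-U$, so that set fits. The sets of line~\ref{line:sweep} fit by construction, and any $J$ items of class $J$ fit. Each item is output exactly once.

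The set of line~\ref{line:top} has height at most $z_1$. We charge each other set to one item. A set output in iteration $i$ contains only indices at least $i$, so its height is at most $z_i$; charge it to $i$. Charge each group of line~\ref{line:groups} to its first item, which has the height of the group. No item is charged twice.

Items of size zero are never charged. Let $i$ have class $k$. Conditional on any value of $J$ other than $k$, the set $X$ is fixed and $\varphi_i$ is uniform on $[0,1)$, so $i$ is charged with probability $\omega_i$. Conditional on $J=k$, the offset $\lfloor k(1-U)\rfloor$ is uniform on $\{0,\ldots,k-1\}$. If $i$ is the $m$th item of its class, it starts a group exactly when this offset equals $(m-1)\bmod k$, which has probability $1/k$. Altogether, $i$ is charged with probability $(1-\pi_k)\omega_i+\pi_k/k$. This is at most $g(s_i)$ by Lemma~\ref{lem:mix}.
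\end{proof}

If rectangles of widths $s_i$ and heights $z_i$ can be packed without turning in a unit-width strip of height $H$, then integrating Lemma~\ref{lem:harmonic} over horizontal lines gives $\sum_ig(s_i)z_i\le T_\infty H$. Proposition~\ref{prop:pack} therefore yields the shelf bound mentioned in Section~\ref{sec:related}. For assortments, we average over displays instead of lines.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
For the upper bound, put $s_i=\max_js_{ij}$. Every set that fits with respect to these sizes belongs to $\cF$. Since $g\ge0$, we have $g(s_i)\le\sum_jg(s_{ij})$. Applying Lemma~\ref{lem:harmonic} to each resource gives
\[
 \sum_{i\in S}g(s_i)\le\sum_{j=1}^d\sum_{i\in S}g(s_{ij})\le dT_\infty\qquad(S\in\cF).
\]
By convexity, $\sum_ig(s_i)z_i\le dT_\infty$ for every $z\in P(\cF)$. Also $\max_iz_i\le1$. By Proposition~\ref{prop:pack}, some partition of $N$ into members of $\cF$ has total height at most $1+dT_\infty$. Thus $\Gamma(\cF)\le1+dT_\infty$, and Theorem~\ref{thm:cover} applies.

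For the lower bound, fix $L\ge1$ and let $\eta=1/((L+1)t_{L+1})$. We use Lemma~\ref{lem:scales} with $H=dL$. The single product of $N_0$ has size $\eta$ in every resource. The other groups correspond, in any order, to the pairs $(j,\ell)\in[d]\times[L]$. A product of group $(j,\ell)$ has size $1/(t_\ell+1)+\eta$ in resource $j$ and size zero in the others. For this group take $f_h=1$ and $k_h=t_\ell$.

By~\eqref{eq:telescope}, a set with one product from every group uses
\[
 1-\frac1{t_{L+1}}+(L+1)\eta=1
\]
of each resource, so condition (i) holds. Any $t_\ell+1$ products of group $(j,\ell)$ exceed capacity $j$, so condition (ii) holds. The value of rotation is therefore at least $1+d\sum_{\ell=1}^L1/t_\ell$. Let $L\to\infty$.
\end{proof}

\begin{corollary}[Bounded rotation]\label{cor:bounded}
Fix an integer $M$. Let $\CAT_M$ be the best revenue of a feasible policy that has a fixed catalog or has at most $M$ active products. For every $\alpha\in(0,1]$, the suprema of $\OPT/\CAT_M$ over the instances of Theorem~\ref{thm:card}, Proposition~\ref{prop:categories}, and Theorem~\ref{thm:cap} remain $2-1/K$, $d+1-1/K_1$, and $1+dT_\infty$, respectively.
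\end{corollary}

\begin{proof}
The upper bounds hold because $\CAT_M\ge\CAT$. A cardinality limit is the case $d=1$ of Proposition~\ref{prop:categories}, so all three lower bounds follow from Lemma~\ref{lem:scales}. In those instances $\CAT_M\le1+\max\{M,\sum_hk_h\}/(\alpha m)$, and this bound tends to one as $m\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under MNL choice and balanced market share, a seller who gives up rotation keeps at least a fraction $K/(2K-1)$ of the optimal revenue with a cardinality limit, and at least $1/(1+dT_\infty)$ with $d$ capacities. Neither guarantee can be improved for any $\alpha\in(0,1]$. With a cardinality limit, a large gain requires both a spread of attractiveness well above $1/\alpha$ and a large no-purchase probability, so~\eqref{eq:card} indicates when the harder rotating model is worth solving.

For an individual family $\cF$, we have shown the covering constant to be exact only when $\alpha=1$. Our lower bounds for smaller $\alpha$ let the number of products grow. It remains open to find an equally simple formula for a given finite family and a given $\alpha<1$.

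\appendix
\section{Certificate for the mixing inequality}\label{app:mix}

We prove Lemma~\ref{lem:mix}. For $k=1$ we have $\pi_1=0$ and $\omega(s)=1<s+1/2=g(s)$. For $k=2$ we have $\pi_2=0$ and $\omega(s)=s+1/6=g(s)$. Every $k\ge3$ is of exactly one of three types: $k=t_\ell$ with $\ell\ge3$; $k=t_\ell+1$ with $\ell\ge2$; or $t_\ell+2\le k<t_{\ell+1}$ with $\ell\ge2$.

For the third type, $\pi_k=0$ and $1/t_{\ell+1}<s\le1/(t_\ell+2)\le1/4$. Hence
\[
 \omega(s)=\frac s{1-s}\le\frac{t_\ell+2}{t_\ell+1}\,s=g(s).
\]

For the first two types, let $\psi(s)=(1-\pi_k)\omega(s)+\pi_k/k$. On the closed interval $[1/(k+1),1/k]$, the function $\omega$ is convex and has endpoint values $1/k$ and $1/(k-1)$. Thus $\psi$ is convex there, with
\[
 \psi\Bigl(\frac1{k+1}\Bigr)=\frac1k,\qquad
 \psi\Bigl(\frac1k\Bigr)=\frac1k+\frac{1-\pi_k}{k(k-1)}.
\]
On class $k$, the function $g$ agrees with the affine function $G$ in the following table.
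\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c|c}
 k&1-\pi_k&G(s)&G\bigl(\frac1{k+1}\bigr)&G\bigl(\frac1k\bigr)\\\hline
 t_\ell&\frac{k-1}{k+1}&s+\frac1{k(k+1)}&\frac1k&\frac1k+\frac1{k(k+1)}\\
 t_\ell+1&\frac{k-1}{k}&s+\frac sk&\frac1k&\frac1k+\frac1{k^2}
\end{array}
\]
In each row, $\psi$ and $G$ agree at both endpoints. Convexity gives $\psi\le G$ on the whole interval.\qed

\begin{thebibliography}{13}

\bibitem{BC}
Brenda S. Baker and Edward G. Coffman, Jr.
A tight asymptotic bound for next-fit-decreasing bin-packing.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 2(2):147--152, 1981.

\bibitem{BKLM}
Evripidis Bampis, Alexander Kononov, Giorgio Lucarelli, and Ioannis Milis.
Bounded max-colorings of graphs.
arXiv:0904.1705, 2009.

\bibitem{Caprara}
Alberto Caprara.
Packing 2-dimensional bins in harmony.
In \emph{Proceedings of FOCS}, pages 490--499, 2002.

\bibitem{CGS}
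Qinyi Chen, Negin Golrezaei, and Fransisca Susan.
Fair assortment planning.
arXiv:2208.07341, 2022.

\bibitem{CGJT}
Edward G. Coffman, Jr., Michael R. Garey, David S. Johnson, and Robert E. Tarjan.
Performance bounds for level-oriented two-dimensional packing algorithms.
\emph{SIAM Journal on Computing}, 9(4):808--826, 1980.

\bibitem{CW}
J\'anos Csirik and Gerhard J. Woeginger.
Shelf algorithms for on-line strip packing.
\emph{Information Processing Letters}, 63(4):171--175, 1997.

\bibitem{DLL}
Xiaotie Deng, Hanyu Li, and Chenghua Liu.
Cardinality-constrained randomized assortments with balanced market share.
arXiv:2609.35802, 2026.

\bibitem{EFT}
Omar El Housni, Qing Feng, and Huseyin Topaloglu.
Optimal selection with balanced market share: Static and dynamic assortment optimization.
arXiv:2507.05606, 2025.

\bibitem{GW}
G\'abor Galambos and Gerhard J. Woeginger.
Repacking helps in bounded space on-line bin-packing.
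\emph{Computing}, 49:329--338, 1993.

\bibitem{GGJY}
Michael R. Garey, Ronald L. Graham, David S. Johnson, and Andrew C. Yao.
Resource constrained scheduling as generalized bin packing.
\emph{Journal of Combinatorial Theory, Series A}, 21:257--298, 1976.

\bibitem{LL}
C. C. Lee and D. T. Lee.
A simple on-line bin-packing algorithm.
\emph{Journal of the ACM}, 32(3):562--572, 1985.

\bibitem{LSW}
Wentao Lu, \"Ozge \c{S}ahin, and Ruxian Wang.
A simple way towards fair assortment planning: Algorithms and welfare implications.
SSRN 4514495, 2023.

\bibitem{ZRT}
Wenchang Zhu, Paat Rusmevichientong, and Huseyin Topaloglu.
A unified framework to impose market share constraints for selected product classes: Randomized and deterministic assortments under the multinomial logit model.
\emph{Manufacturing \& Service Operations Management}, 28(1):172--192, 2026.

\end{thebibliography}
\end{document}
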